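# Sharp dimension-free certificates for several bounded monomials on two-variable cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhang proved that, for one monomial on one two-variable cone in dimension at least three, every point in the convex hull of a level set is a convex combination of two level points. We determine how far this extends to several monomials and several cones. For $m$ monomials with positive exponents, fixed at positive levels on $e\ge1$ cones, $m+e$ points suffice in every dimension $n$. Examples require exactly $m+e$ points whenever $m\ge3$ and $n\ge2m+e-1$. For the joint graph of $m$ such monomials with positive lower bounds and finite upper bounds, $2m+e$ points suffice. This number is attained whenever $m\ge4$ and $n\ge2m+e-1$. The upper bounds use invariance under diagonal scaling. The examples come from an inequality between a linear form and three monomials that is tight on exactly as many positive rays as there are variables.

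**Keywords:** Convex hull; Monomial; Two-variable cone; Carathéodory number; Simultaneous convexification

**AMS Classification 2020:** 90C26; 52A20; 52A35; 41A55

## 1. Introduction

Let
$$f_l(x)=\prod_{i=1}^n x_i^{a_{li}},\qquad a_{li}>0,\qquad l=1,\dots,m,$$
and write $f=(f_1,\dots,f_m)$. For a set $\mathcal E$ of $e$ pairs of distinct indices and scalars $0<p_{ij}<q_{ij}$, define the intersection of two-variable cones
$$W:=\{x\in\mathbb R^n_+ : p_{ij}x_i\le x_j\le q_{ij}x_i\ \text{ for } (i,j)\in\mathcal E\}.$$
Given $\xi,\ell,u\in\mathbb R^m_{++}$ with $\ell<u$, we study the joint level set and the bounded joint graph,
$$L_\xi:=\{x\in W: f(x)=\xi\},\qquad \mathcal G_{\ell,u}:=\{(x,f(x)):x\in W,\ \ell\le f(x)\le u\}.$$
A *certificate* for a point of $\operatorname{conv}(S)$ is a representation of it as a convex combination of points of $S$. The Carathéodory number $\operatorname{car}(S)$ is the least $k$ such that every point of $\operatorname{conv}(S)$ has a certificate with at most $k$ points.

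For $m=e=1$ and $n\ge3$, Yang and Zhang [1] prove that $\operatorname{conv}(L_\xi)$ is the superlevel set and that two-point certificates always exist. From this they obtain the flat lower envelope, answering a question of Belotti [2]. They stress that the size of the certificate does not depend on $n$. They also name the combination of several terms as a source of stronger relaxations, and several simultaneous cones as a case in which their construction may be blocked.

We ask whether dimension-free certificates survive these two extensions, and how large they must be.

**Theorem 1.1 (Level sets).** *Let $e\ge1$.*

*(a) In every dimension, $\operatorname{car}(L_\xi)\le m+e$.*

*(b) Suppose that $m\ge3$, $n\ge2m+e-1$, and $\mathcal E$ is a tree on $e+1$ of the indices. For every choice of cone bounds, there are positive integer exponents and positive levels with $\operatorname{car}(L_\xi)=m+e$.*

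**Theorem 1.2 (Bounded graphs).** *Let $e\ge0$.*

*(a) In every dimension, and for all $0<\ell<u$, $\operatorname{car}(\mathcal G_{\ell,u})\le2m+e$.*

*(b) Suppose that $m\ge4$, $n\ge2m+e-1$, and $\mathcal E$ is a tree on $e+1$ of the indices. For every choice of cone bounds, there are positive rational exponents and bounds $0<\ell<u$ with $\operatorname{car}(\mathcal G_{\ell,u})=2m+e$.*

The number two in [1] is thus the first case of the formula $m+e$. On the single cone of [1], three monomials never need more than four level points, and they can need four in every dimension $n\ge6$.

The certificate in [1] is found on a line along which one coordinate compensates for the constrained pair. The same line appears in Belotti's treatment of the upper envelope [2]. Our proof starts instead from an arbitrary certificate and rescales each of its points by diagonal maps that preserve the constraints. Maximizing a logarithmic barrier then forces the points into a subspace of small dimension. For the lower bounds, we discretize the two-point Szegő kernel inequality in the Hardy space, which has a continuum of equality cases. A suitable quadrature retains any prescribed finite number of them.

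The classical bound for these connected sets is the Fenchel–Bunt theorem [3], which gives $n$ points for $L_\xi$ and $n+m$ for $\mathcal G_{\ell,u}$. Without cones, a homogenized level set is an exponential family. Montúfar [4] bounds mixture sizes for such families through coverings by faces. Di Dio and Schmüdgen [5] study Carathéodory numbers of moment cones, and we use the method, found there, of deriving lower bounds from nonnegative functions with finitely many zeros. Bounds by the codimension are known for ranks with respect to complex and real varieties [6,7], but those allow coefficients of either sign. The stationarity relation in Section 2.2 is a variant of the one behind the Horn–Kapranov parametrization [8]. We know of no earlier dimension-free bound, or matching example, for the sets above with general $m$ and $e$.

Section 2 develops the scaling argument and the three-monomial inequality. Section 3 proves the two theorems. Section 4 records what remains open.

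## 2. Methods

### 2.1. Notation and preliminaries

Products, exponentials and logarithms of vectors are taken coordinatewise, and $y^\alpha:=\prod_i y_i^{\alpha_i}$. A vector is *positive* if all its coordinates are positive. The all-ones vector is $\mathbf 1$. For $E,V\subseteq\mathbb R^N$, let $EV$ be the linear span of the products $pv$ with $p\in E$ and $v\in V$. For a subspace $E$, put $\operatorname{St}(E):=\{v:vE\subseteq E\}$.

We use two published results.

**Theorem 2.1 (Kneser's theorem for coordinatewise products; [9, Theorem 3.3]).** *Nonzero subspaces $E,V\subseteq\mathbb R^N$ satisfy*
$$\dim EV\ge\dim E+\dim V-\dim\operatorname{St}(EV).$$

**Theorem 2.2 (Markov–Krein quadrature; [10, Chapter II]).** *Let $\mathcal T$ be a $2k$-dimensional space of continuous functions on a compact interval $I$, whose nonzero members have at most $2k-1$ zeros. Let $\mu$ be a finite positive measure on $I$ with infinite support. Then some positive measure with exactly $k$ atoms, all interior to $I$, has the same integrals as $\mu$ on $\mathcal T$.*

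### 2.2. Decompositions under diagonal scaling

In this subsection, $V\subseteq\mathbb R^N$ is any subspace containing $\mathbf 1$. A finite family $P=(p^1,\dots,p^k)$ in $\mathbb R^N_+$ is *admissible* if at least one member is positive. For such a family, put
$$\delta(P,V):=\dim PV-\dim V\ge0.$$
Define $O_V(p)$ to be the orbit $\{\exp(v)p:v\in V\}$ if $p$ is positive, and the closure of this orbit otherwise. If $q\in O_V(p)$, then $O_V(q)\subseteq O_V(p)$.

**Lemma 2.3 (Restriction).** *If $P$ is admissible, there are subspaces $V'\subseteq V$ and $F\supseteq P$ such that*
$$\mathbf 1\in V',\qquad FV'=F,\qquad \dim F-\dim V'\le\delta(P,V).$$

*Proof.* The set $\operatorname{St}(PV)$ is a unital subalgebra of $\mathbb R^N$. It therefore consists of the vectors that are constant on the blocks $\Gamma$ of some partition of the coordinates.

Let $E=\operatorname{span}P$, and let a subscript $\Gamma$ denote projection to that block. Then $PV=\bigoplus_\Gamma E_\Gamma V_\Gamma$, and the stabilizer of each summand in $\mathbb R^\Gamma$ is one-dimensional. Theorem 2.1 gives
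$$\sum_\Gamma(\dim E_\Gamma+\dim V_\Gamma-1)\le\dim PV.$$
Take $F=\bigoplus_\Gamma E_\Gamma$ and $V'=V\cap\operatorname{St}(PV)$. Then $FV'=F$. Since $V'$ is the kernel of $V\to\bigoplus_\Gamma V_\Gamma/\mathbb R\mathbf 1_\Gamma$, we have
$$\dim V'\ge\dim V-\sum_\Gamma(\dim V_\Gamma-1).$$
The two inequalities give the claim. ∎

**Proposition 2.4 (Short decompositions).** *If $P$ is admissible, then $x=\sum_jp^j$ is a sum of at most $\delta(P,V)+1$ vectors from $\bigcup_jO_V(p^j)$.*

*Proof.* We use induction on $\delta=\delta(P,V)$, for all $N$ and $V$ simultaneously.

Take $F$ and $V'$ from Lemma 2.3, and choose $\dim F$ coordinates onto which $F$ projects bijectively. This projection is injective on $V'$. Indeed, if $v\in V'$ projects to zero and $p^j$ is positive, then $vp^j\in F$ projects to zero, so $v=0$. A decomposition of the required kind for the projected data lifts to one in $F$. We may therefore assume that
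$$r:=N-\dim V\le\delta.$$

Choose a positive vector $b$ outside every proper subspace of the form $V^\perp+\mathbb R^C$, where $C$ is a set of coordinates. Maximize
$$\sum_{j:\ p^j\text{ positive}}b^\top\log q^j\qquad\text{subject to}\qquad q^j\in O_V(p^j),\quad\sum_jq^j=x.$$
All entries are bounded above. On a superlevel set, the entries occurring in the objective are also bounded away from zero. Positive orbits are closed in $\mathbb R^N_{++}$, so a maximizer $Q=(q^j)$ exists. It is admissible.

If $QV\ne\mathbb R^N$, then $\delta(Q,V)<\delta$, and the induction hypothesis finishes the proof. This case cannot occur when $\delta=0$.

Otherwise the map $(v^j)\mapsto\sum_j\exp(v^j)q^j$ on $V^k$ is a submersion at zero. Hence there is a Lagrange multiplier $c\in\mathbb R^N$ with
$$cq^j\in b+V^\perp\ \text{ if $p^j$ is positive},\qquad cq^j\in V^\perp\ \text{ otherwise}.$$
Let $C$ be the support of $c$. The first relation gives $b\in V^\perp+\mathbb R^C$, so $V^\perp+\mathbb R^C=\mathbb R^N$ by the choice of $b$. All the vectors $cq^j$ lie in $(V^\perp+\mathbb Rb)\cap\mathbb R^C$, which therefore has dimension at most $r+1+|C|-N$.

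The coordinates outside $C$ add at most $N-|C|$ dimensions, so the vectors $q^j$ span a space of dimension at most $r+1$. By Carathéodory's theorem for cones, $x$ is a sum of positive multiples of at most $r+1$ of them. These multiples stay in the orbits because $\mathbf 1\in V$. ∎

### 2.3. A three-monomial inequality with many equality cases

**Proposition 2.5.** *For every $k\ge2$ there are positive vectors $\alpha,\beta\in\mathbb R^k$, each with coordinate sum one, and real numbers $\lambda_0,\lambda_1$ with the following property. Put*
$$M_\theta(y):=\exp(\lambda_0+\theta\lambda_1/2)\,y^{\alpha+\theta(\beta-\alpha)/2},\qquad0\le\theta\le2.$$
*Then*
$$\Theta(y):=\alpha^\top y-2M_0(y)+2M_1(y)-M_2(y)\ge0\qquad\text{on }\mathbb R^k_{++}.\tag{1}$$
*Equality holds on exactly $k$ rays, and $T:=M_1/M_0$ takes distinct values $t_1,\dots,t_k$ on them.*

*Proof.* **Step 1: a continuous model.** Let $\zeta$ be uniform on the unit circle and let $\rho=1/\sqrt2$. Define the random variable $r$ by the Poisson kernel,
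$$1+r=\frac{1-\rho^2}{|1-\rho\zeta|^2}.$$
Its law $\mu$ has mean zero and support $I=[2-2\sqrt2,\,2+2\sqrt2]$. For $t>0$, put
$$R(t)=t^2-2t+2,\qquad s(t)=\frac{t(t-1)}{R(t)},\qquad t_\pm=2\pm\sqrt2.$$
We have $s'(t)=(-t^2+4t-2)/R(t)^2$. The function $s$ has its global minimum at $t_-$ and its global maximum at $t_+$. It maps $[t_-,t_+]$ increasingly onto
$$J=\Big[\tfrac{1-\sqrt2}2,\tfrac{1+\sqrt2}2\Big]=\{s:1+sr\ge0\text{ for all }r\in I\}.$$

For $t_-<t<t_+$, the function
$$h(\zeta)=\frac{1-(2-t)\rho\zeta}{1-\rho\zeta}$$
has no zero or pole in the closed unit disk. Direct calculation gives $h(0)=1$, $h(\rho)=t$, and $|h|^2=R(t)(1+s(t)r)$ on the circle. The Poisson formula for $\log|h|^2$ at $0$ and at $\rho$ yields, with $s=s(t)$,
$$\int\log(1+sr)\,d\mu=-\log R(t),\qquad\int r\log(1+sr)\,d\mu=2\log t.$$
Set $K_s(r)=(1+sr)\log(1+sr)$ and $\Phi(s)=\int K_s\,d\mu$. Then
$$\Phi(s(t))=2s(t)\log t-\log R(t),\qquad\Phi'(s(t))=2\log t.\tag{2}$$
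The first identity extends to $t=t_\pm$ by continuity.

**Step 2: quadrature.** Fix distinct $s_1,\dots,s_k\in(0,1)$, and write $s_j=s(t_j)$ with $t_j\in(t_-,t_+)$. Let $\Pi(r)=\prod_j(1+s_jr)^2$, and let
$$\mathcal T=\{g\in C^2(I):\Pi g''\text{ is a polynomial of degree at most }2k-3\}.$$
This space has dimension $2k$ and contains $1$ and $r$. By Rolle's theorem, its nonzero members have at most $2k-1$ zeros, counted with multiplicity.

Theorem 2.2 gives a measure $\mu_k$, with masses $\alpha_i>0$ at interior points $r_1<\dots<r_k$, that agrees with $\mu$ on $\mathcal T$. Put $\beta_i=\alpha_i(1+r_i)>0$. Both $\alpha$ and $\beta$ have sum one.

Let $\widetilde K_s=K_s-K_{s_1}-(s-s_1)\,\partial_sK_s|_{s=s_1}$. Differentiating twice in $r$ gives
$$\widetilde K_s''(r)=\frac{(s-s_1)^2}{(1+sr)(1+s_1r)^2}.\tag{3}$$
Put $\Phi_k(s)=\int K_s\,d\mu_k$, and let $\lambda_0+\lambda_1s$ be the tangent line to $\Phi-\Phi_k$ at $s_1$. Then
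$$\Delta(s):=\int\widetilde K_s\,d(\mu-\mu_k)=\Phi(s)-\Phi_k(s)-\lambda_0-\lambda_1s.\tag{4}$$
By (3), both $\widetilde K_s$ and $\partial_s\widetilde K_s$ belong to $\mathcal T$ when $s=s_j$. Hence $\Delta(s_j)=\Delta'(s_j)=0$.

**Step 3: $\Delta(s)>0$ for all other $s\in J$.** By the zero count above, there is a unique $g\in\mathcal T$ matching the value and derivative of $\widetilde K_s$ at each $r_i$. For $G=\widetilde K_s-g$, we have on the interior of $I$
$$G''=\frac{H}{(1+sr)\Pi},\qquad H=(s-s_1)^2\prod_{j\ge2}(1+s_jr)^2-(1+sr)\Pi g''.$$
The polynomial $H$ has degree at most $2k-2$. If $s\ne0$, it is positive at $-1/s$, which lies outside the interior of $I$. If $s=0$, its coefficient of $r^{2k-2}$ is positive. In particular $H\not\equiv0$.

Since $G$ has $k$ double zeros, Rolle's theorem places all $2k-2$ zeros of $H$ in $(r_1,r_k)$. It also shows that the zeros $r_i$ of $G$ are exactly double and that $G$ has no other interior zero. As $H$ has even degree, it is positive outside $(r_1,r_k)$. Thus $G''(r_k)>0$ and $G\ge0$. Consequently $\Delta(s)=\int G\,d\mu>0$.

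**Step 4: the inequality.** For $s\in J$, the weights $\alpha_i(1+sr_i)$ are positive and sum to one. Jensen's inequality and (4) give
$$\log\alpha^\top y\ \ge\ \sum_i\alpha_i(1+sr_i)\log\frac{y_i}{1+sr_i}\ =\ \log M_0+2s\log T-\Phi(s)+\Delta(s).\tag{5}$$
Equality holds exactly when $y$ is proportional to $(1+sr_i)_i$.

Let $t$ be the point of $[t_-,t_+]$ nearest to $T(y)$, and take $s=s(t)$. Since $d\log R/d\log t=2s(t)$, and $s$ has its extreme values at $t_\pm$,
$$\log R(T)\le\log R(t)+2s\log(T/t).$$
Together with (2) and (5), this gives
$$\alpha^\top y\ge\exp(\Delta(s))\,M_0R(T)\ge M_0R(T)=2M_0-2M_1+M_2.$$
This is (1). Equality forces $s=s_j$ for some $j$, and forces $y$ to be proportional to $y^j:=(1+s_jr_i)_i$.

Conversely, $\sum_i\alpha_ir_i=0$ and $\Delta'(s_j)=0$ give
$$2\log T(y^j)=\lambda_1+\Phi_k'(s_j)=\Phi'(s_j)=2\log t_j.$$
So $T(y^j)=t_j$, and every inequality above is an equality at $y^j$. ∎

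## 3. Results

### 3.1. The upper bounds

Both upper bounds follow from one statement, in which variable bounds are treated like cones.

**Theorem 3.1.** *Let $S\subseteq\mathbb R^d_{++}$ be defined by $m$ monomial equations with real exponents and by $e\ge1$ constraints, each of the form $px_i\le x_j\le qx_i$ or $p\le x_j\le q$ with $0<p<q$. If $S$ is closed in $\mathbb R^d$, then $\operatorname{car}(S)\le m+e$.*

Put $N=d+1$, index the coordinates from zero, and let $X=\{t(1,x):t>0,\ x\in S\}$. A certificate for $x$ is the same as a decomposition of $(1,x)$ into a sum of vectors of $X$. We can write
$$X=\{p\in\mathbb R^N_{++}:A\log p=\gamma,\ B\log p\in D\}.$$
Here $A$ has $m$ rows and $A\mathbf 1=0$. Each of the $e$ rows of $B$ is a difference of two unit vectors, and $D=D_1\times\dots\times D_e$ is a box with nonempty interior. Put
$$U=\ker A,\qquad V=\ker A\cap\ker B.$$

Let $X_\varepsilon$ be obtained from $X$ by shortening each interval of $D$ by $\varepsilon$ at both ends, and let $Y=\bigcup_{\varepsilon>0}\operatorname{cl}X_\varepsilon$. If $p\in Y$, then the closure of its $V$-orbit lies in $Y$. Because $S$ is closed, every $p\in Y$ with $p_0>0$ is positive. Hence a family in $Y$ with positive sum is admissible.

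The next lemma saves one point by a continuity argument in the spirit of Fenchel and Bunt.

**Lemma 3.2.** *Let $P$ be a finite family in $Y$ with positive sum $x$. Then $x$ is a sum of at most $\delta(P,U)+e$ vectors of $Y$.*

*Proof.* Apply Lemma 2.3 to $(P,U)$ to obtain $F$ and $U'$, and put $V'=U'\cap\ker B$. Then
$$\dim F-\dim V'\le\delta(P,U)+\dim B(U').\tag{6}$$
If $B(U')\ne\mathbb R^e$, Proposition 2.4 applied to $(P,V')$ gives the claim, because $PV'\subseteq F$.

Otherwise choose $\eta\in U'$ with $B\eta=(1,0,\dots,0)$. Let the first constraint be $\log(p_j/p_i)\in D_1$, and choose $\tau$ in the interior of $D_1$ with $\tau\ne\log(x_j/x_i)$. For each member $p^l$ of $P$, the coordinates $p^l_i$ and $p^l_j$ are both positive or both zero. Put $\tau_l=\tau-\log(p^l_j/p^l_i)$ in the first case and $\tau_l=0$ in the second. For $0\le s\le1$, define
$$C_l(s)=\exp(s\tau_l\eta)\,\operatorname{cl}O_{V'}(p^l).$$
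This motion changes only the first constrained ratio and keeps it interior to its interval. Thus $C_l(s)\subseteq F\cap Y$.

The set of $s$ for which $x\in\sum_lC_l(s)$ contains $0$. It is closed, since all summands lie between $0$ and $x$. It does not contain $1$, since every $q\in C_l(1)$ satisfies $q_j=\exp(\tau)q_i$.

Let $s^*<1$ be its largest element, and let $Q=(q^l)$ be a corresponding decomposition. If $QV'=F$, the implicit function theorem would solve
$$\sum_l\exp\big((s-s^*)\tau_l\eta+v^l\big)q^l=x,\qquad v^l\in V',$$
for some $s>s^*$. So $QV'$ is a proper subspace of $F$, and (6) gives $\delta(Q,V')\le\delta(P,U)+e-1$. Apply Proposition 2.4 to $(Q,V')$. ∎

Vectors of $Y$ with $p_0=0$ represent directions rather than points of $S$. The last part of the following proof removes them.

*Proof of Theorem 3.1.* Let $K$ be the convex cone generated by $X$, and let $x$ be the sum of a nonempty finite family $P$ in $X$. We always have $\dim V\ge N-m-e$.

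If this inequality is strict, then $\delta(P,V)\le m+e-1$. The same bound holds if $x$ is not interior to $K$. In that case some $c\ne0$ is nonnegative on $K$ and vanishes at $x$. Each function $v\mapsto c^\top(\exp(v)p^l)$ on $V$ is then minimized at zero, so $c\perp PV$. In both cases Proposition 2.4 writes $x$ as a sum of at most $m+e$ vectors of $X$.

Assume now that $x\in\operatorname{int}K$ and that the rows of $A$ and $B$ are jointly independent. Then $\dim U=N-m$, and $\bigcup_\varepsilon X_\varepsilon$ is dense in $X$. Convex sets with the same closure have the same interior, so $x$ is a sum of vectors of $Y$.

Replace $P$ by a shortest such family $(p^1,\dots,p^k)$, and put $\kappa=N-\dim PU$. Lemma 3.2 gives
$$k+\kappa\le m+e.\tag{7}$$

Let $\operatorname{pr}$ be the quotient map onto the $\kappa$-dimensional space $\mathbb R^N/PU$. Since $\operatorname{pr}(x)=0$ and $x\in\operatorname{int}K$, the set $\operatorname{pr}(X)$ positively spans the quotient. Choose a polytope with vertices in $\operatorname{pr}(X)$ and with zero in its interior, and triangulate its boundary without new vertices. Lift each vertex to $X$ and extend linearly on the resulting simplicial cones. This gives a continuous, positively homogeneous right inverse $\sigma$ of $\operatorname{pr}$, each of whose values is a sum of at most $\kappa$ vectors of $X$. For $\kappa=0$, take $\sigma=0$.

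Choose linear maps $v^l:PU\to U$ with $\sum_lv^l(t)p^l=t$ for all $t\in PU$. For $h\in\mathbb R^N$, put $t(h)=h-\sigma(\operatorname{pr}h)\in PU$. For a family $\widetilde P=(\tilde p^l)$, define
$$G_{\widetilde P}(h)=\sum_l\exp\big(v^l(t(h))\big)\tilde p^l+\sigma(\operatorname{pr}h).$$
Since $t(h)=O(\|h\|)$, we have $G_P(h)=x+h+O(\|h\|^2)$.

Fix $\varepsilon$ with $P\subseteq\operatorname{cl}X_\varepsilon$. Choose $\varrho>0$ so small that, for $\|h\|\le\varrho$ and all $l$,
$$\|G_P(h)-x-h\|\le\varrho/2,\qquad\|Bv^l(t(h))\|_\infty\le\varepsilon.$$
Then choose $\widetilde P\subseteq X_\varepsilon$ so close to $P$ that $\|G_{\widetilde P}-G_P\|\le\varrho/2$ on this ball.

The continuous map $h\mapsto h+x-G_{\widetilde P}(h)$ sends the ball into itself. Brouwer's theorem gives $h$ with $G_{\widetilde P}(h)=x$. This writes $x$ as a sum of at most $k+\kappa$ vectors of $X$, and (7) finishes the proof. ∎

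*Proof of Theorems 1.1(a) and 1.2(a).* The sets $L_\xi$ and $\mathcal G_{\ell,u}$ are closed. They consist of positive vectors because the exponents, levels and lower bounds are positive. The first is defined by $m$ equations and $e$ cones. The second is defined by the $m$ equations $f_l(x)/z_l=1$, by $e$ cones, and by $m$ pairs of variable bounds. Apply Theorem 3.1. ∎

### 3.2. Sharpness for level sets

We will expose a face generated by finitely many points. The following lemma allows us to perturb the exponents afterwards.

**Lemma 3.3 (Stable lower bound).** *Let $S,S_1,S_2,\ldots\subseteq\mathbb R^d_+$. Let $\Lambda$ be an affine function, nonnegative on $S$, whose zero set $Z$ in $S$ is finite and has affine dimension at least $r-1$. Assume the following.*

*(i) Every point of $S$ is a limit of points $x_\nu\in S_\nu$.*

*(ii) Every subsequence of points $x_\nu\in S_\nu$ has a further subsequence that either converges to a point of $S$, or satisfies $\|x_\nu\|\to\infty$ and $\liminf\Lambda(x_\nu)/\|x_\nu\|>0$.*

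*Then $\operatorname{car}(S_\nu)\ge r$ for all large $\nu$.*

*Proof.* Finitely many polytopes of dimension at most $r-2$ cannot cover $\operatorname{conv}Z$. Choose $x\in\operatorname{conv}Z$ that is not a convex combination of $r-1$ points of $Z$. By (i), $x$ is a limit of points of $\operatorname{conv}S_\nu$.

Suppose that, along a subsequence, these points have certificates $\sum_{j=1}^{r-1}c_\nu^jx_\nu^j$. We may assume that the weights converge and that each sequence $x_\nu^j$ satisfies one alternative of (ii). Each term $c_\nu^j\Lambda(x_\nu^j)$ has nonnegative lower limit, and the sum of these terms tends to $\Lambda(x)=0$. So every term tends to zero.

For an unbounded sequence, this gives $c_\nu^j\|x_\nu^j\|\to0$. For a convergent sequence with positive limiting weight, the limit point lies in $Z$. Hence $x$ is a convex combination of at most $r-1$ points of $Z$, a contradiction. ∎

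*Proof of Theorem 1.1(b).* The construction also applies when $e=0$, which we use later. Put $k=n-m-e+1\ge m$, and take the data of Proposition 2.5. Write
$$x=(y,v,w)\in\mathbb R^k\times\mathbb R^{m-2}\times\mathbb R^{e+1},$$
where $w$ consists of the coordinates in the tree. The cone constraints say that $w$ lies in a full-dimensional polyhedral cone $W_0$ whose nonzero vectors are positive.

Let $\operatorname{gm}(w)$ be the geometric mean of the coordinates of $w$. Normalize the extreme generators $\omega$ of $W_0$ by $\operatorname{gm}(\omega)=1$. The polyhedron of linear forms $\pi$ satisfying $\pi(\omega)\le1$ for all these generators is nonempty and contains no line. Let $\pi$ be one of its vertices. The set $\Omega$ of generators with $\pi(\omega)=1$ spans $\mathbb R^{e+1}$.

The geometric mean is strictly superadditive on nonproportional positive vectors. Therefore
$$\pi(w)\le\operatorname{gm}(w)\quad\text{on }W_0,\tag{8}$$
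with equality exactly on the rays through $\Omega$.

Choose rationals $0=\theta_1<\dots<\theta_{m-2}<1$, and define
$$g_l=\frac{v_l}{M_{\theta_l}(y)}\quad(l\le m-2),\qquad g_{m-1}=\frac{\operatorname{gm}(w)}{M_2(y)},\qquad g_m=M_1(y).\tag{9}$$
Let $S$ be the set of positive $x\in W$ with $g_1=\dots=g_m=1$. On $S$,
$$\Lambda(x):=\alpha^\top y-2v_1+2-\pi(w)=\Theta(y)+\big(\operatorname{gm}(w)-\pi(w)\big)\ge0.$$
By Proposition 2.5 and (8), its zero set $Z$ consists of the finitely many points
$$y=\frac{y^j}{M_1(y^j)},\qquad v_l=t_j^{\theta_l-1},\qquad w=t_j\omega\qquad(1\le j\le k,\ \omega\in\Omega).\tag{10}$$

At these points, the linear map $(x_0,x)\mapsto(v,x_0,\pi(w))$ sends $(1,x)$ to
$$\big(t_j^{\theta_1-1},\dots,t_j^{\theta_{m-2}-1},1,t_j\big).$$
These vectors span $\mathbb R^m$, since a nonzero combination of $m$ distinct real powers has at most $m-1$ positive zeros. Differences of points (10) with the same $j$ span an $e$-dimensional subspace of the kernel of this map. Thus $Z$ has affine dimension at least $m+e-1$.

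Now take positive rational vectors $\alpha^\nu\to\alpha$ and $\beta^\nu\to\beta$, each with sum one. Use them to define $M_\theta^\nu$ and $S_\nu$, keeping $\lambda_0$, $\lambda_1$ and $\Lambda$ fixed. Condition (i) of Lemma 3.3 follows by rescaling $y$, and then $w$ and each $v_l$, by factors tending to one.

To check (ii), note that on the sets $S_\nu$ the quantities
$$M_1^\nu(y),\qquad v_l/M^\nu_{\theta_l}(y),\qquad w_i/M_2^\nu(y)\tag{11}$$
stay in a fixed compact subset of $(0,\infty)$. If $y$ stays bounded along a sequence, it therefore stays away from the boundary of the orthant, and a subsequence converges to a point of $S$.

If $\|y\|\to\infty$, then $M_1^\nu(y/\|y\|)\to0$, so the smallest coordinate of $y/\|y\|$ tends to zero. All exponents of the $M_\theta^\nu$ are bounded away from zero, so $M_\theta^\nu(y)=o(\|y\|)$. Hence $v$ and $w$ are $o(\|y\|)$, and $\Lambda(x)=\alpha^\top y+o(\|y\|)$. This proves (ii), and so $\operatorname{car}(S_\nu)\ge m+e$ for large $\nu$.

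Finally, the exponent vectors of the equations defining $S_\nu$ span a rational subspace of dimension $m$. This subspace contains a positive vector, namely the exponent vector of $g_1\cdots g_{m-1}g_m^C$ for large $C$. It therefore has a basis of positive integer vectors. In this basis, $S_\nu$ is a level set $L_\xi$ of the required form. Part (a) gives equality. ∎

### 3.3. Sharpness for the bounded graph

We now use the $m$ value bounds to add $m$ dimensions to the face.

*Proof of Theorem 1.2(b).* Keep the notation of Section 3.2. Since $m\ge4$, the coordinate $v_2$ exists, and it does not occur in $\Lambda$. Replace $g_2$ in (9) by $g_2M_1^C$, where the integer $C$ is so large that $g_1\cdots g_{m-1}$ has positive exponents. For a large integer $C'$, the monomials
$$h_l=g_l\,(g_1\cdots g_{m-1})^{C'},\qquad l=1,\dots,m-1,$$
also have positive exponents. The vectors $(\log h_l)_{l<m}$ and $(\log g_l)_{l<m}$ are related by an invertible linear map.

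On the box $[1,2]^m$, define
$$\varphi(z)=\frac{(z_1\cdots z_{m-1})^2}{z_m}.$$
Choose a vertex $\psi$ of the polyhedron of affine functions that are at least $\varphi$ at all corners of the box. The corners at which $\psi=\varphi$ affinely span $\mathbb R^m$. Since $\varphi$ is strictly convex in each variable separately, $\psi>\varphi$ at every point of the box that is not a corner.

Let $\widehat S$ consist of the pairs $(x,z)$ with $x\in W$ positive, $z\in[1,2]^m$, and
$$g_1=\dots=g_{m-1}=1,\qquad M_1(y)=\varphi(z).$$
On this set,
$$\begin{aligned}\widehat\Lambda(x,z)&:=\alpha^\top y-2v_1+2\psi(z)-\pi(w)\\&=\Theta(y)+\big(\operatorname{gm}(w)-\pi(w)\big)+2\big(\psi(z)-\varphi(z)\big)\ge0.\end{aligned}$$
The zero set is finite, and its projection to $z$ has affine dimension $m$. Each nonempty fiber is a positive diagonal rescaling of the set (10), so it has affine dimension at least $m+e-1$. The zero set therefore has affine dimension at least $2m+e-1$.

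Let $g_{l,\nu}$ and $h_{l,\nu}$ be defined with $\alpha^\nu,\beta^\nu$ in place of $\alpha,\beta$. Put
$$f_l=(h_{l,\nu})^\nu\quad(l<m),\qquad f_m=\frac{(f_1\cdots f_{m-1})^2}{M_1^\nu(y)}.$$
For large $\nu$, these are positive multiples of monomials with positive rational exponents. Their graph $\widehat S_\nu$ over $W$, with bounds $1\le z_l\le2$, is given by
$$h_{l,\nu}(x)=z_l^{1/\nu}\quad(l<m),\qquad M_1^\nu(y)=\varphi(z).$$

On these sets $g_{l,\nu}\to1$ uniformly for $l<m$, and the quantities (11) again stay in a fixed compact subset of $(0,\infty)$. The verification of (i) and (ii) in Section 3.2 therefore applies, with $z$ held fixed for (i) and bounded for (ii). Lemma 3.3 gives $\operatorname{car}(\widehat S_\nu)\ge2m+e$ for large $\nu$. Rescaling each $z_l$ and its bounds removes the constant factor in $f_l$. Part (a) gives equality. ∎

## 4. Discussion

### 4.1. Additional consequences

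Proposition 2.4 needs neither closedness nor a cone constraint. Suppose that a set $S\subseteq\mathbb R^n_{++}$ is defined by arbitrary conditions on the values of $r$ monomials with real exponents. Its homogenization is invariant under $\exp(V)$ for a subspace $V$ of codimension at most $r$, so $\operatorname{car}(S)\le r+1$.

In particular, level sets without cones have certificates with at most $m+1$ points. Section 3.2 shows that $m$ points can be necessary in that case when $m\ge3$ and $n\ge2m-1$.

### 4.2. Limitations

We do not decide between $m$ and $m+1$ for level sets without cones. Sharpness is not claimed for level sets with $m\le2$, for graphs with $m\le3$, for $n<2m+e-1$, or for cones that do not form a tree. Zero levels and zero lower bounds, which [1] allows for one monomial, are excluded here.

The proofs establish existence. They give neither an inequality description of the joint hull nor an algorithm comparable to the bisection procedure of [1]. They also do not bound the size of the exponents in the examples.

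## 5. Conclusion

Certificates of dimension-independent size persist when several monomials with positive exponents and positive values are convexified together on several two-variable cones. Their worst-case size is exactly $m+e$ for level sets with $m\ge3$ and $e\ge1$. It is exactly $2m+e$ for bounded graphs with $m\ge4$. Both values are attained in every dimension $n\ge2m+e-1$, so additional coordinates do not reduce the worst case.

## Notations

| Symbol | Meaning |
|---|---|
| $n$; $m$; $e$ | Numbers of variables, monomials and cones |
| $W$ | Intersection of the two-variable cones |
| $L_\xi$; $\mathcal G_{\ell,u}$ | Joint level set; bounded joint graph |
| $\operatorname{car}(S)$ | Carathéodory number of $S$ |
| $PV$; $\delta(P,V)$ | Span of coordinatewise products; $\dim PV-\dim V$ |
| $O_V(p)$ | Scaling orbit of $p$, closed up if $p$ is not positive |
| $M_\theta$; $\Theta$ | Monomials and nonnegative function of Proposition 2.5 |

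## References

1. Yang Y, Zhang Y. Flat lower envelopes solve bounded monomial convexification on two-variable cones. *Int J Optim Control Theor Appl.* 2026;16(4):1404–1420.
2. Belotti P. Convex envelopes of bounded monomials on two-variable cones. *Math Program.* 2025;211(1–2):93–123.
3. Hiriart-Urruty J-B, Lemaréchal C. *Convex Analysis and Minimization Algorithms I: Fundamentals.* Springer; 1993.
4. Montúfar G. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika.* 2013;49(1):23–39. arXiv:1008.0204.
5. di Dio PJ, Schmüdgen K. The multidimensional truncated moment problem: Carathéodory numbers. *J Math Anal Appl.* 2018;461(2):1606–1638. arXiv:1703.01494.
6. Landsberg JM, Teitler Z. On the ranks and border ranks of symmetric tensors. *Found Comput Math.* 2010;10(3):339–366.
7. Blekherman G, Sinn R. Real rank with respect to varieties. *Linear Algebra Appl.* 2016;505:344–360.
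8. Kapranov MM. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math Ann.* 1991;290:277–285.
9. Mirandola D, Zémor G. Critical pairs for the product Singleton bound. *IEEE Trans Inf Theory.* 2015;61(9):4928–4937. arXiv:1501.06419.
10. Karlin S, Studden WJ. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience; 1966.
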